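\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{\sc THEOREM}
\newtheorem{lem}{\sc LEMMA}
\newcommand{\pf}{\noindent{\sc Proof}. }
\newcommand{\done}{\hfill{$\blacksquare$}\par\vspace{2ex}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\Large\bf The Limits of a Partial Order on Information\\[0.5ex]
in Higher Dimensions}
\vspace{0.1in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{{\sc Summary}}

Let $U$ be the difference of two independent copies of a random vector in
$\R^d$, both conditioned to lie in a convex body. For $d=1$ and a
differentiable log-concave density, Chen showed that the Shannon entropy of
$U$ grows with the conditioning interval, and he conjectured that such
results extend to higher dimensions. We show that in the plane every R\'enyi
entropy of $U$ grows with the convex body when the density is uniform, or
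close enough to uniform for the given order. This fails, at every order in
$(0,\infty)$, for every log-concave density with unbounded support when
$d\ge2$. When $d\ge3$ it fails for the Shannon entropy under every bounded
density. For uniform distributions and large $d$, we determine the orders at
which it fails, apart from two exponentially short intervals. They extend from
about $1/\binom{2d}{d}$ to about $d/\log2$.

\vspace{2ex}

\noindent
{\small Keywords and phrases: Convex body, Covariogram, Likelihood ratio order,
Log-concavity, Partial monotonicity, R\'enyi entropy, Shannon information,
Simplex.}

\section{Introduction}

The discrepancy between two independent runs of an experiment is a natural
indicator of its uncertainty. Let $X_1$ and $X_2$ be independent copies of $X$
and let $U=X_1-X_2$. If we learn that both outcomes lie in a set $A$, a smaller
$A$ ought to leave less uncertainty in $U$. Chen (2013) calls an uncertainty
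measure {\it partially monotonic} if it increases with $A$ under inclusion. For
a real $X$ with a differentiable log-concave density, and for intervals $A$, he
establishes this property for the moments of $|U|$ and for the Shannon entropy
of $U$. He closes with an informal conjecture that the theory has a
multidimensional counterpart, and he points to other entropies. We study this
conjecture with convex bodies in place of intervals.

On the line, Shangari and Chen (2012) continue the study for Shannon and
R\'enyi entropies. Fradelizi, Gavalakis, and Rapaport (2026) show that
truncating a real log-concave $X$ cannot increase any R\'enyi entropy of $X$
itself. They also give multivariate counterexamples, in the plane for the
min-entropy and in high dimension for the Shannon entropy. For the entropy of
$X$ the uniform distribution is trivial, because the conditional entropy is the
logarithm of the volume of $A$. The entropy of $U$ depends on the shape of $A$
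as well. Melbourne and Tkocz (2021) and Pandis (2026) give sharp upper bounds
for entropies of $U$ in terms of those of $X$, but these bounds do not order
two nested sets of nearly equal volume.

For moments, the multidimensional question has been answered in stochastic
geometry. Under the uniform distribution, Reichenwallner (2017) shows that no
positive integer moment of $|U|$ is monotone under inclusion when $d\ge2$. The
closest work to ours is Rademacher (2012), who shows that the determinant of
the covariance matrix is monotone if and only if $d\le2$. We know of no earlier
result of this kind for the entropy of $U$.

In this paper, we find how far the partial monotonicity of this entropy
extends. In Section 2 we prove it for uniform distributions in the plane, at
every R\'enyi order $\alpha\in(0,\infty)$. The result survives a small
perturbation of the density. In Section 3 we show that little more is possible.
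When $d\ge3$ and $1/3\le\alpha\le3$, a range that includes the Shannon entropy,
no bounded density has the property. When $d\ge2$, no log-concave density with
unbounded support has it for any $\alpha\in(0,\infty)$. For uniform
distributions the property does hold in every dimension at very small and very
large orders. We give two explicit thresholds and prove that both are sharp up
to an exponentially small error as $d\to\infty$. Section 4 lists what remains
open.

\section{Partial monotonicity in the plane}

Let $X$ have a bounded density $f$ on $\R^d$, where $d\ge2$. A convex body is a
compact convex set with nonempty interior, and $|A|$ denotes its volume. For a
convex body $A$ of positive probability, let $\mu_A$ be the law of $X$ given
$X\in A$. Let $p_A$ be the density of $U=X_1-X_2$ when $X_1,X_2$ are independent
with law $\mu_A$. It is even, continuous and compactly supported. For
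$0<\alpha<\infty$, put
\[
H_\alpha(A)=\frac1{1-\alpha}\log\int p_A^\alpha\quad(\alpha\ne1),\qquad
H_1(A)=-\int p_A\log p_A .
\]
We say that $H_\alpha$ is partially monotonic if $H_\alpha(A)\le H_\alpha(B)$
for all such bodies $A\subset B$. The definitions make sense for any locally
bounded weight $f\ge0$, and we call $f\equiv1$ the {\it uniform case}.

Three elementary facts will be used repeatedly. An invertible affine change of
variables adds the same constant to every $H_\alpha(A)$. Entropy is additive
over products of sets and weights. Finally, suppose the functions $f_n1_{A_n}$
are uniformly bounded, vanish outside a fixed compact set, and converge to
$f1_A$ in $L^1$. Then the densities of $U$ converge uniformly, so the entropies
converge. We refer to this fact as continuity.

To treat all orders together, let
\[
\varphi(t)=\int_t^1s^{\alpha-2}ds,\qquad \Psi(t)=t\varphi(t),\qquad \Psi(0)=0 .
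\]
Thus $\varphi(t)=(1-t^{\alpha-1})/(\alpha-1)$, or $-\log t$ when $\alpha=1$. The
function $\varphi$ is decreasing, $\Psi$ is concave, and
\begin{equation}\label{phi}
\Psi'(t)=\varphi(t)-t^{\alpha-1}=\alpha\varphi(t)-1,\qquad
\varphi(ct)=\varphi(c)+c^{\alpha-1}\varphi(t).
\end{equation}
The entropy $H_\alpha(A)$ is a strictly increasing function of
\[
J(A)=\int\Psi(p_A)=E\varphi\{p_A(X_1-X_2)\}.
\]
For $x\in A$, define
\[
\Delta_\alpha(A,x)=E\varphi\{p_A(x-X_2)\}-J(A)\ \in(-\infty,\infty].
\]
This is the effect of fixing one of the two outcomes at $x$. By (\ref{phi}),
its sign is unchanged by an affine change of variables.

Reducing monotonicity to a question about one boundary point is the method of
Crofton, as used by Rademacher (2012). Here the integrand depends on the set and
may be unbounded, so we give full proofs. The concavity step below plays the
role of Jensen's inequality in Chen (2013, Section 3.1).

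\begin{lem}\label{suff}
Let $f$ lie between two positive constants on a convex body $B$. Suppose that
$\Delta_\alpha(K,x)>0$ for every convex body $K\subset B$ and every
$x\in\partial K$. Then $H_\alpha(A)<H_\alpha(B)$ for every convex body
$A\subsetneq B$.
\end{lem}

\pf The bodies $K_t=(1-t)A+tB$ increase strictly and continuously for
$0\le t\le1$. Write $\mu_t$ and $p_t$ for $\mu_{K_t}$ and $p_{K_t}$. Fix $t>0$,
and for probability measures $\nu,\nu'$ on $K_t$ let
\[
k(\nu,\nu')=\iint\big[\varphi\{p_t(x-y)\}-J(K_t)\big]\,d\nu(x)\,d\nu'(y).
\]
The integrand is symmetric, lower semicontinuous, and at least $-c$ for some
constant $c$. For $s<t$, write $\mu_t=(1-\epsilon)\mu_s+\epsilon\nu_s$, where
$\nu_s$ is the conditional law on $K_t\setminus K_s$. Then $\epsilon\downarrow0$
as $s\uparrow t$, and
\begin{equation}\label{expand}
0=k(\mu_t,\mu_t)\ge(1-\epsilon)^2k(\mu_s,\mu_s)
+2\epsilon(1-\epsilon)k(\nu_s,\mu_s)-c\epsilon^2 .
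\end{equation}
Every sequence $s\uparrow t$ has a subsequence along which $\nu_s$ converges
weakly to some $\nu$ carried by $\partial K_t$. Along it,
\[
\liminf k(\nu_s,\mu_s)\ge k(\nu,\mu_t)=\int\Delta_\alpha(K_t,x)\,d\nu(x)>0 .
\]
Hence $\liminf_{s\uparrow t}k(\nu_s,\mu_s)>0$, and (\ref{expand}) gives
$k(\mu_s,\mu_s)<0$ for $s$ close to $t$. For such $s$, concavity yields
\[
J(K_s)-J(K_t)\le\int\Psi'(p_t)(p_s-p_t)=\alpha k(\mu_s,\mu_s)<0 .
\]
The integral exists because $p_s\le p_t/(1-\epsilon)^2$. Thus the continuous
function $J(K_t)$ attains its minimum over $[0,1]$ only at $t=0$.
\done

\subsection{Uniform distributions}

In this subsection $f\equiv1$, $|K|=1$ and $x\in\partial K$. Then $p_K$ is the
covariogram $g(u)=|K\cap(K+u)|$. By the Brunn--Minkowski inequality, $g^{1/d}$
is concave on $K-K$. Let $Y$ be uniform on $K$, and put
\[
Z=g(x-Y),\qquad v(\delta)=|\{g>\delta\}|\quad(0<\delta<1).
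\]
Since $\int g=1$, the function $v$ is a probability density on $(0,1)$. By
Fubini's theorem,
\begin{equation}\label{layer}
\Delta_\alpha(K,x)=\int_0^1\delta^{\alpha-2}P(Z\le\delta)\,d\delta
-\int_0^1\Psi'(\delta)v(\delta)\,d\delta .
\end{equation}
For $\alpha\ne1$ we also have
\begin{equation}\label{moment}
\Delta_\alpha(K,x)=\frac1{\alpha-1}\Big\{\int g^\alpha-EZ^{\alpha-1}\Big\}.
\end{equation}
The position of $x$ enters our lower bounds only through the next lemma.

\begin{lem}\label{bdry}
For $0<\delta<1$, we have $P(Z\le\delta)\ge\max\{\delta,\ 1-v(\delta)/2\}$.
\end{lem}

\pf Take $x=0$, and let $\ell$ be a nonzero linear functional with $\ell\ge0$ on
$K$. The set $\{g>\delta\}$ is symmetric about $0$, so at most half of its
volume lies in $K$. This gives $P(Z>\delta)\le v(\delta)/2$. Next,
$\ell\ge\ell(y)$ on $K+y$. Hence $g(y)\le1-F(\ell(y))$, where $F$ is the
distribution function of $\ell(Y)$. Since $1-F(\ell(Y))$ is uniform on $[0,1]$,
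we get $P(Z\le\delta)\ge\delta$.
\done

The simplex is the reference case. In barycentric coordinates, indexed by
$0,\ldots,d$, the set $K\cap(K+u)$ is $\{z:z_i\ge u_i^+\mbox{ for all }i\}$. It
is a homothetic copy of $K$ with ratio $1-\sum u_i^+$. Thus, for a simplex,
\begin{equation}\label{simplex}
g(y-z)=\Big\{\sum_{i=0}^d\min(y_i,z_i)\Big\}^d\qquad(y,z\in K).
\end{equation}
Since $\sum u_i^+$ is a norm on the differences, $v(\delta)$ is proportional to
$(1-\delta^{1/d})^d$. For a simplex, $v$ and $\int g^\beta$ are therefore
\[
v_*(\delta)=\binom{2d}{d}(1-\delta^{1/d})^d,\qquad
N(\beta)=\beta\int_0^1\delta^{\beta-1}v_*(\delta)\,d\delta
=\prod_{i=1}^d\frac{d+i}{d\beta+i}.
\]
The following comparison is known. It refines the argument of Rogers and
Shephard (1957); see Pandis (2026, proof of Theorem 2.2).

\begin{lem}\label{lr}
The ratio $v/v_*$ is nondecreasing on $(0,1)$. The ratio $\int g^\beta/N(\beta)$
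is nondecreasing in $\beta>0$ and equals $1$ at $\beta=1$.
\end{lem}

\pf For $0<s<t<1$, concavity of $g^{1/d}$ and $g(0)=1$ give
$\frac{1-t}{1-s}\{g>s^d\}\subset\{g>t^d\}$. Taking volumes proves the first
claim. The second ratio is the mean of $v/v_*$ under the density proportional to
$\delta^{\beta-1}v_*(\delta)$, and these densities increase with $\beta$ in the
likelihood ratio order.
\done

We now define two thresholds. The polynomial $\pi(\alpha)=1/N(\alpha)$ is
strictly convex on $[0,\infty)$, with $\pi(0)>0$, $\pi(1)=1$ and
$\pi'(1)=\sum_i d/(d+i)>1$. Also, $N(\alpha-1)/N(\alpha)$ decreases strictly
from $\binom{2d}{d}$ to $1$ on $[1,\infty)$. Hence there are unique
$a_d\in(0,1)$ and $b_d\in(1,\infty)$ such that
\begin{equation}\label{thresholds}
a_dN(a_d)=1,\qquad N(b_d-1)=2N(b_d).
\end{equation}
In the plane, $a_2=1/2$ and $b_2=(5+\sqrt{33})/4<3$.

\begin{lem}\label{ends}
If $\alpha<a_d$ or $\alpha>b_d$, then $\Delta_\alpha(K,x)$ is at least a positive
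constant depending only on $\alpha$ and $d$.
\end{lem}

\pf Lemma \ref{bdry} gives $EZ^{\alpha-1}\ge1/\alpha$ for $\alpha<1$, and
$EZ^{\alpha-1}\le\frac12\int g^{\alpha-1}$ for $\alpha>1$. By (\ref{moment}) and
Lemma \ref{lr}, in the two cases of the lemma $\Delta_\alpha(K,x)$ is at least
\[
\frac{1/\alpha-N(\alpha)}{1-\alpha}>0\qquad\mbox{and}\qquad
\frac{N(\alpha)-N(\alpha-1)/2}{\alpha-1}>0,
\]
respectively.
\done

In the plane, the remaining orders are reached by using the two bounds of Lemma
\ref{bdry} on different ranges of $\delta$.

\begin{lem}\label{gap}
Let $d=2$. For each $\alpha\in(0,\infty)$ there is $\kappa>0$ such that
$\Delta_\alpha(K,x)\ge\kappa$ for all $K$ of area $1$ and all $x\in\partial K$.
\end{lem}

\pf By Lemma \ref{ends}, we may assume $1/2\le\alpha\le3$. In (\ref{layer}), use
$P(Z\le\delta)\ge\delta$ for $\delta\le1/4$ and $P(Z\le\delta)\ge1-v(\delta)/2$
for $\delta>1/4$. Since $\int v=1$, we obtain $\Delta_\alpha(K,x)\ge\int_0^1wv$,
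where
\[
w(\delta)=\int_0^{1/4}t^{\alpha-1}dt+\int_{1/4}^1t^{\alpha-2}dt
-\Psi'(\delta)-\tfrac12\delta^{\alpha-2}1_{\{\delta>1/4\}} .
\]
The derivative of $w$ is $\alpha\delta^{\alpha-2}$ on $(0,1/4)$ and
$\delta^{\alpha-3}\{\alpha\delta-(\alpha-2)/2\}$ on $(1/4,1)$. So $w$ increases
on each of these intervals, with a downward jump between them.

Let $G(t)=\int_t^1wv_*$ and $V(t)=\int_t^1v_*$. We first bound $G(0)$ and
$G(1/4)$. For a bounded function $q$, put $\bar q(\delta)=\int_\delta^1q$. By
(\ref{phi}) and Fubini's theorem,
$\int\Psi'q=\int\delta^{\alpha-2}\{\bar q(0)-\bar q-\delta q\}\,d\delta$. Hence
\begin{eqnarray}
\int_0^1wq&=&\int_0^{1/4}\delta^{\alpha-2}
\{\bar q+\delta q-(1-\delta)\bar q(0)\}\,d\delta\nonumber\\
&&+\int_{1/4}^1\delta^{\alpha-2}\{\bar q+\delta q-q/2\}\,d\delta .\label{wq}
\end{eqnarray}
With $\delta=s^2$, we have $v_*=6(1-s)^2$ and $V+\delta v_*=1-4s^3+3s^4$. Define
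\[
D(s)=\left\{\begin{array}{ll}
s^2(1-s)(1-3s),&0<s\le1/2,\\
(1-s)^2(3s^2+2s-2),&1/2<s<1.
\end{array}\right.
\]
Apply (\ref{wq}) to $q=v_*$ and to $q=v_*1_{(1/4,1)}$. In the second case, the
first expression in braces equals $\delta V(1/4)\ge0$. We find
\[
G(0)=2\int_0^1s^{2\alpha-3}D(s)\,ds,\qquad
G(1/4)\ge2\int_{1/2}^1s^{2\alpha-3}D(s)\,ds .
\]
The function $D$ is negative exactly on $(1/3,s_0)$, where
$s_0=(\sqrt7-1)/3>1/2$. Since $2\alpha-1\ge0$, both $G(0)$ and $G(1/4)$ are at
least
\[
2\int_{1/3}^1s^{2\alpha-3}D(s)\,ds\ \ge\
2s_0^{2\alpha-1}\int_{1/3}^1\frac{D(s)}{s^2}\,ds\ =:\ \kappa .
\]
The last integral equals
\[
\Big(\frac18-\frac4{27}\Big)+\Big(6\log2-\frac{33}8\Big)
=6\Big(\log2-\frac{56}{81}\Big).
\]
Because $\log2=2\,\mathrm{artanh}(1/3)>2/3+2/81=56/81$, we have $\kappa>0$.

Thus $G-\kappa V$ is nonnegative at $0$, $1/4$ and $1$. Its derivative is
$(\kappa-w)v_*$. On each of $(0,1/4)$ and $(1/4,1)$, this derivative can change
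sign only from positive to negative. Hence
\[
\int_t^1(w-\kappa)v_*\ge0\qquad\mbox{for every }t\in[0,1].
\]
By Lemma \ref{lr}, $v$ is almost everywhere a mixture, with nonnegative weights,
of the functions $v_*1_{(t,1)}$. Therefore $\int(w-\kappa)v\ge0$, which proves
the lemma.
\done

\subsection{Uniform and nearly uniform densities}

The constant $\kappa$ does not depend on the shape of $K$. This leaves room to
perturb the density, and gives our first theorem.

\begin{thm}\label{plane}
Let $d=2$ and $\alpha\in(0,\infty)$. In the uniform case,
\[
H_\alpha(A)<H_\alpha(B)\qquad\mbox{for all convex bodies }A\subsetneq B .
\]
More generally, there is $\rho>1$, depending only on $\alpha$, such that this
inequality holds whenever $0<\sup_Bf\le\rho\inf_Bf$.
\end{thm}

\pf Let $K\subset B$ and $x\in\partial K$. After rescaling, $|K|=1$. The density
of $\mu_K$ lies between $1/\rho$ and $\rho$, so $\rho^{-2}g\le p_K\le\rho^2g$.
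Put $J_0=\int\Psi(g)=\int\Psi'v$. As $\Psi'$ is decreasing, Lemma \ref{lr} gives
$0\le J_0\le\int\Psi'v_*<\infty$. Using (\ref{phi}), the inequality
$\varphi(g)\ge0$, and Lemma \ref{gap}, we obtain for the weight $f$
\[
\Delta_\alpha(K,x)\ge\varphi(\rho^2)+\rho^{2\alpha-3}(J_0+\kappa)
-\varphi(\rho^{-2})-\rho^{4-2\alpha}J_0 .
\]
As $\rho\downarrow1$, the right side tends to $\kappa$ uniformly in $K$. The
theorem follows from Lemma \ref{suff}.
\done

In particular, for any planar density, $H_\alpha$ is partially monotonic in a
neighbourhood of each point at which the density is continuous and positive.

\section{Limits of partial monotonicity}

Our counterexamples come from a converse to Lemma \ref{suff}. As in Rademacher
(2012), we raise a low pyramid over a facet and then cut off its tip.

\begin{lem}\label{nec}
Let the weight $f$ be positive and continuous on $\R^d$. Let $x$ lie in the
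relative interior of a facet of a polytope $K$, and suppose that
$\Delta_\alpha(K,x)<0$. If $K$ is a simplex, or if $\alpha>1$, then there are
polytopes $A\subset B$ with $H_\alpha(A)>H_\alpha(B)$.
\end{lem}

\pf For all bodies below, the density of $U$ and the covariogram agree up to
fixed positive factors.

Let $x_\eta$ be the point at distance $\eta$ from $x$ along the outer normal,
and let $B_\eta$ be the convex hull of $K$ and $x_\eta$. We claim that
$\Delta_\alpha(B_\eta,x_\eta)\to\Delta_\alpha(K,x)$ as $\eta\downarrow0$. By
continuity, it suffices to dominate $\varphi\{p_{B_\eta}(x_\eta-y)\}$ for
$y\in B_\eta$. These functions are uniformly bounded below, and also above if
$\alpha>1$. If $K$ is a simplex, let $o$ be the vertex opposite $x$. The
function
\[
y\longmapsto|B_\eta\cap(B_\eta+x_\eta-y)|^{1/d}
\]
is concave and nonnegative on $B_\eta$. By (\ref{simplex}) and continuity, for
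small $\eta$ it is bounded away from zero at all vertices of $B_\eta$ other than
$o$. Hence $p_{B_\eta}(x_\eta-y)\ge c\|y-o\|^d$, with $c>0$ independent of
$\eta$. Since $\varphi(c\|y-o\|^d)$ is locally integrable, the claim follows.

We therefore have a polytope $B$ and a vertex $z$ with $\Delta_\alpha(B,z)<0$.
Obtain $A$ from $B$ by cutting off a cap that shrinks to $z$, and write
$\mu_B=(1-\epsilon)\mu_A+\epsilon\nu$. Put $\lambda=(1-\epsilon)^2$ and
$r=p_B-\lambda p_A$. Then $0\le r\le p_B$, and $r\to0$ uniformly. On
$\{p_B>0\}$, let
\[
Q=\{\Psi(p_B)-\Psi(p_B-r)\}/r,
\]
with $Q=\Psi'(p_B)$ where $r=0$. By concavity,
$\Psi'(p_B)\le Q\le\varphi(p_B)$. Also, $Q\to\Psi'(p_B)$ locally uniformly on
$\{p_B>0\}$. Expanding $(\mu_B-\epsilon\nu)\otimes(\mu_B-\epsilon\nu)$ gives
\[
\int rQ=2\epsilon\iint Q(z'-y)\,d\nu(z')\,d\mu_B(y)
-\epsilon^2\iint Q(z'-z'')\,d\nu(z')\,d\nu(z'').
\]
The last term is $O(\epsilon^2)$. For $z'\in B$ near $z$ we have $2z'-z\in B$.
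Concavity of the $d$th root of the covariogram then gives
$p_B(z'-y)\ge c'p_B(z-y)$ for all $y\in B$, with $c'>0$ fixed. So $Q(z'-y)$ is
bounded below by a constant and above by $\varphi\{c'p_B(z-y)\}$. The latter is
$\mu_B$-integrable, because $\Delta_\alpha(B,z)$ is finite. By dominated
convergence and (\ref{phi}),
\[
\int rQ=2\epsilon\,[\alpha\{J(B)+\Delta_\alpha(B,z)\}-1]+o(\epsilon).
\]
On the other hand, $\int\Psi(\lambda p_A)=\Psi(\lambda)+\lambda^\alpha J(A)$ and
$J(A)\to J(B)$, so
\[
\int rQ=J(B)-J(A)-2\epsilon+2\alpha\epsilon J(B)+o(\epsilon).
\]
Thus $J(B)-J(A)=2\alpha\epsilon\Delta_\alpha(B,z)+o(\epsilon)$, which is negative
for a small cap.
\done

\subsection{Dimensions three and higher}\label{three}

Consider the uniform case. Let $K$ be a simplex of volume $1$, and let
$x=(0,1/d,\ldots,1/d)$ be the centroid of a facet. The barycentric coordinates
$(Y_1,\ldots,Y_d)$ of $Y$ have density $d!$ on $\{y_i\ge0,\ \sum y_i\le1\}$. By
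(\ref{simplex}),
\[
Z=S^d,\qquad S=\sum_{i=1}^d\min(Y_i,1/d).
\]
Suppose that exactly $k$ of these coordinates fall short of $1/d$, by a total of
$t=1-S$. The excesses of the other $d-k$ over $1/d$ are constrained only to have
sum at most $t$. Hence $1-S$ has density
\[
d!\sum_{k=1}^d\binom dk\chi^{*k}(t)\frac{t^{d-k}}{(d-k)!},\qquad
\chi=1_{[0,1/d]},
\]
where $\chi^{*k}$ is the $k$-fold convolution. For $d=3$, the density of $S$ is
therefore
\[
3s^2,\qquad-24s^2+30s-7,\qquad30(1-s)^2
\]
on $(0,1/3)$, $(1/3,2/3)$ and $(2/3,1)$, respectively. Integration gives
\[
ES^{-2}=\frac{15}2-30\log\frac98<5=N(1/3),\qquad
ES^6=\frac{5671}{61236}>\frac1{11}=N(3).
\]
By (\ref{moment}), $\Delta_{1/3}(K,x)<0$ and $\Delta_3(K,x)<0$.

We interpolate between these two orders. The variable $S'=g(U)^{1/3}$ has
density $60s^3(1-s)^2$. With $W(s)=P(S\le s)-P(S'\le s)$, we have
\[
\Delta_\alpha(K,x)=3\int_0^1s^{3\alpha-4}W(s)\,ds .
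\]
On $(0,1/3)$, $W'=3s^2\{1-20s(1-s)^2\}$ is first positive and then negative. The
same is true on $(2/3,1)$, where $W'=30(1-s)^2(1-2s^3)$. On $[1/3,2/3]$, $W'$ is
negative at the left end and positive at the right end. It is concave there,
since
\[
-W'''(s)/60=20s(s-\tfrac23)^2+(\tfrac83s^2-\tfrac{26}9s+\tfrac45)
\]
and the last quadratic has negative discriminant. So the signs of $W'$ on
$(0,1)$ are $+,-,+,-$. As $W(0)=W(1)=0$ and $\Delta_3(K,x)<0$, the set $\{W<0\}$
is an interval $(s_1,s_2)$ with $0<s_1<s_2<1$.

For $1/3<\alpha<3$, the function $s^{3\alpha-1}$ is an increasing, strictly
concave function of $s^8$ that vanishes at $0$. Its chord $a+bs^8$ through $s_1$
and $s_2$ has $a,b>0$, and $s^{3\alpha-1}W\le(a+bs^8)W$ on $(0,1)$. Consequently
\[
\Delta_\alpha(K,x)\le a\Delta_{1/3}(K,x)+b\Delta_3(K,x)<0 .
\]
For the Shannon entropy, direct integration gives
\[
\Delta_1(K,x)=30\log2-27\log3+173/20=-0.218\ldots
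\]
This one example rules out every bounded density.

\begin{thm}\label{space}
Let $d\ge3$ and $1/3\le\alpha\le3$, and let $f$ be any bounded density on
$\R^d$. Every open set of positive probability contains polytopes $A\subset B$
of positive probability with $H_\alpha(A)>H_\alpha(B)$.
\end{thm}

\pf The computation above and Lemma \ref{nec} give a counterexample for the
uniform case in $\R^3$. Multiplying both sets by $[0,1]^{d-3}$ gives a
counterexample $A_0\subset B_0$ in $\R^d$. Choose a Lebesgue point $z$ of $f$ in
the open set, with $f(z)>0$. As $\eta\downarrow0$, the functions $f(z+\eta y)$
converge to the constant $f(z)$ in $L^1(B_0)$. By continuity, $A=z+\eta A_0$ and
$B=z+\eta B_0$ are as required for small $\eta$.
\done

\subsection{Normal and other log-concave distributions}

On the line, log-concavity is the natural sufficient condition. It cannot
replace near uniformity in Theorem \ref{plane}. To see this, take the weight
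$e^{-y_1}$ on $\R^2$, in Cartesian coordinates. For $R\ge1$, let $T_R$ be the
triangle with vertices $(0,\pm1)$ and $(R,0)$. We show that, for each
$\alpha\in(0,\infty)$,
\begin{equation}\label{triangle}
\Delta_\alpha(T_R,0)<0\qquad\mbox{for all large }R .
\end{equation}

Write $p_R=p_{T_R}$, and let $Y^R$ have law $\mu_{T_R}$. As $R\to\infty$, its
density converges in $L^1$ and $L^2$ to that of $Y=(Y_1,Y_2)$, where $Y_1$ is
standard exponential and $Y_2$ is independent and uniform on $[-1,1]$. Hence
$p_R$ converges uniformly to
\[
p(u)=e^{-|u_1|}(2-|u_2|)^+/8 .
\]
Let $U=(U_1,U_2)$ have density $p$. Its coordinates are independent, and $|U_1|$
has the same law as $Y_1$. For $0<t<2$,
\[
P(|Y_2|\le t)=\min(t,1)>t-t^2/4=P(|U_2|\le t).
\]
The expectation $E\varphi\{p(Y)\}$ is finite, and $\varphi\{p(u)\}$ increases
strictly with $|u_2|$ on $[0,2)$. Together with Fatou's lemma, this gives
\[
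E\varphi\{p(Y)\}<E\varphi\{p(U)\}\le\liminf_{R\to\infty}J(T_R).
\]
So (\ref{triangle}) follows if the variables $\varphi\{p_R(Y^R)\}$ are uniformly
integrable. They are uniformly bounded below, and also above if $\alpha>1$.

Let $\alpha\le1$. For $y\in T_R$, the set $T_R\cap(T_R+y)$ is a homothetic copy
of $T_R$ whose base has first coordinate $y_1$. By (\ref{simplex}), the ratio is
at least $(1-y_1/R)/2$. Integrating $e^{-2z_1+y_1}$ over $z$ in this copy gives
$p_R(y)\ge ce^{-y_1}(1-y_1/R)^2$, with $c>0$ independent of $R$. Therefore
\[
Ep_R(Y^R)^{\alpha/2-1}\le c'\int_0^Re^{-\alpha t/2}(1-t/R)^{\alpha-1}dt .
\]
The right side is bounded in $R$. This proves uniform integrability, and hence
(\ref{triangle}).

The exponential weight can be found in the tail of any log-concave density with
unbounded support, which leads to the following theorem.

\begin{thm}\label{tail}
Let $d\ge2$, and let $f$ be a log-concave density on $\R^d$ with unbounded
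support. Then $H_\alpha$ is not partially monotonic for any
$\alpha\in(0,\infty)$. In particular, this applies to every nondegenerate
multivariate normal distribution.
\end{thm}

\pf By (\ref{triangle}), Lemma \ref{nec} and multiplication by a cube, there is
a counterexample $A_0\subset B_0$ for the weight $e^{-y_1}$ on $\R^d$. By
continuity, it suffices to find invertible affine maps $L_m$ and constants $c_m$
such that $c_mf(L_my)\to e^{-y_1}$ uniformly on $B_0$.

The density is positive and continuous on the interior of its support. This
interior contains a ray $z+te_1$, $t\ge0$, where $e_1,\ldots,e_d$ is a suitable
basis. The function $\psi(t)=-\log f(z+te_1)$ is convex. It tends to infinity,
because log-concave densities decay exponentially. For large arguments it has an
inverse $\tau$, which is increasing, concave and unbounded. The increments
$\ell_n=\tau(n+1)-\tau(n)$ are nonincreasing and have infinite sum. For each
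$m\ge2$ there are therefore arbitrarily large $n$ with
\[
\ell_{n+m}\ge(1-1/m)\ell_{n-m},
\]
since otherwise $\ell_n$ would decay geometrically. Choose such an $n=n_m$. On
$[n-m+1,n+m-1]$, the ratio $\tau'/\ell_n$ lies between $1-1/m$ and its
reciprocal. Hence $\psi\{\tau(n)+\ell_ny_1\}-n\to y_1$ locally uniformly as
$m\to\infty$. Take $c_m=e^n$ and
\[
L_my=z+\{\tau(n)+\ell_ny_1\}e_1+\eta_m(y_2e_2+\cdots+y_de_d),
\]
with $\eta_m>0$ sufficiently small.
\done

\subsection{The critical orders in high dimension}

We return to the uniform case and show that the thresholds (\ref{thresholds})
can hardly be improved. Their sizes are
\begin{equation}\label{sizes}
a_d=\{1+o(1)\}\binom{2d}{d}^{-1},\qquad b_d=\frac d{\log2}+O(1/d).
\end{equation}
Indeed, $\pi(0)=\binom{2d}{d}^{-1}$ and
$\pi(0)\le\pi(\alpha)\le\pi(0)e^{d^2\alpha}$. This gives
$\pi(0)\le a_d\le2\pi(0)$ for large $d$, and then $a_d=\pi(a_d)\sim\pi(0)$. Next,
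let $\xi$ be the difference of independent uniform variables on
$\{1/d,2/d,\ldots,1\}$ and on $[0,1]$. Then
\begin{equation}\label{ratio}
\log\frac{N(\alpha-1)}{N(\alpha)}=d\,E\frac1{\alpha+\xi},\qquad
|\xi|\le1,\qquad E\xi=\frac1{2d}.
\end{equation}
It follows first that $|b_d-d/\log2|\le1$, and then that
$\log2=d/b_d+O(d^{-2})$. This proves (\ref{sizes}).

For small orders we need the following estimate. Let $c_0=(1+e^{-1/2})^2$, and
note that $c_0^2=6.66\ldots<27/4$.

\begin{lem}\label{small}
Let $K$, $x$ and $Z$ be as in Section \ref{three}, in any dimension $d\ge2$. Then
$P(Z\le\delta)=\delta$ for $0<\delta<d^{-d}$, and $P(Z\le\delta)\le c_0^d\delta$
for $0<\delta<1$.
\end{lem}

\pf Put $\delta=s^d$. If $s<1/d$, the event $S\le s$ is the event
$Y_1+\cdots+Y_d\le s$, which has probability $s^d$.

In general, fix a set of $j<d$ indices and put $y=j/d$. Suppose that $S\le s$ and
that $Y_i\ge1/d$ for exactly these indices. The other $d-j$ coordinates sum to at
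most $s-y$, and the $j$ excesses sum to at most $1-y$. This event is null unless
$s>y$, and then its probability is at most
\[
\binom dj(s-y)^{d-j}(1-y)^j\le\binom dj(1-y)^ds^d\le\binom dje^{-j}s^d .
\]
Here we used $\{(s-y)/(1-y)\}^{1-y}\le s$, a case of the weighted
arithmetic--geometric mean inequality. Summing over the sets of indices,
\[
P(S\le s)\le s^d\sum_j\binom dj^2e^{-j}
\le s^d\Big\{\sum_j\binom dje^{-j/2}\Big\}^2\le c_0^ds^d .
\]
\done

\begin{thm}\label{orders}
Consider the uniform case, and let $a_d$ and $b_d$ be given by
(\ref{thresholds}).

(a) For every $d\ge2$, $H_\alpha$ is partially monotonic when $0<\alpha\le a_d$
or $b_d\le\alpha<\infty$.

(b) There is an absolute constant $\theta\in(0,1)$ such that, for all
sufficiently large $d$, $H_\alpha$ is not partially monotonic when
\[
(1+\theta^d)a_d\le\alpha\le b_d-\theta^d .
\]
\end{thm}

\pf Part (a) follows from Lemmas \ref{suff} and \ref{ends}, and at $a_d$ and
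$b_d$ from the continuity of $H_\alpha$ in $\alpha$.

For (b), Theorem \ref{space} covers $1/3\le\alpha\le3$. Let $K$ and $x$ be the
simplex and facet centroid, and put $M(\alpha)=EZ^{\alpha-1}$. By (\ref{moment})
and Lemma \ref{nec}, monotonicity fails if $\alpha<1$ and $M(\alpha)<N(\alpha)$,
or if $\alpha>1$ and $M(\alpha)>N(\alpha)$. Throughout, $d$ is large.

\vspace{1ex}
{\it Orders $\alpha\le1/3$.} For $\delta\ge d^{-d}$, Lemma \ref{small} gives
$P(Z\le\delta)\le\min(1,c_0^d\delta)\le(c_0^d\delta)^{1-\alpha}$. Using the exact
value for smaller $\delta$, we get
\[
M(\alpha)=1+(1-\alpha)\int_0^1\delta^{\alpha-2}P(Z\le\delta)\,d\delta
\le\frac1\alpha+c_0^{d(1-\alpha)}d\log d .
\]
We have $\binom{2d}{d}\ge4^d/(2d+1)$ and
$\sum_i\log(1+d\alpha/i)\le d\int_0^1\log(1+\alpha/t)\,dt$. Hence
\[
c_0^{d(1-\alpha)}\pi(\alpha)\le(2d+1)
\Big\{\frac{c_0^{1-\alpha}(1+\alpha)^{1+\alpha}}{4\alpha^\alpha}\Big\}^d .
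\]
The expression in braces has logarithmic derivative
$\log\{(1+\alpha)/(c_0\alpha)\}$, which is positive on $(0,1/3]$. Its value at
$1/3$ is $(4c_0^2/27)^{1/3}<1$. So for an absolute constant $\zeta<1$,
\[
M(\alpha)/N(\alpha)\le\pi(\alpha)/\alpha+\zeta^d\qquad(0<\alpha\le1/3).
\]
The function $\pi(\alpha)/\alpha$ is convex, because $\pi$ has positive
coefficients. It equals $1$ at $a_d$. As $d\to\infty$, its values at $2a_d$ and
$1/3$ tend to $1/2$ and $0$, so both are eventually at most $2/3$. Fix $\theta$
with $\max(\zeta,0.94)<\theta<1$. By convexity,
\[
M(\alpha)/N(\alpha)\le1-\theta^d/3+\zeta^d<1
\qquad\mbox{for }(1+\theta^d)a_d\le\alpha\le1/3 .
\]

{\it Orders near $b_d$.} Let $b_d-2\le\alpha\le b_d-\theta^d$ and
$\gamma=\alpha-1$, so that $\gamma\ge1.4d$ by (\ref{sizes}). Write
$T(u)=\sum u_i^+=\sum u_i^-$, so that $g=(1-T)^d$ on $K-K$. If $u_0\ge0$ and
$T(u)\le1/d$, then $x+u\in K$. By symmetry,
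\[
M(\alpha)=\int_{K-x}g^\gamma\ge\frac12\int_{\{T\le1/d\}}g^\gamma .
\]
Under the density $g^\gamma/N(\gamma)$, the variable $T$ has density proportional
to $t^{d-1}(1-t)^{d\gamma}$. Thus $d\gamma T$ is smaller in the likelihood ratio
order than a gamma variable $\Gamma$ with shape $d$ and scale $1$. Chernoff's
bound gives
\[
P(T>1/d)\le P(\Gamma>1.4d)\le(1.4e^{-0.4})^d<0.94^d .
\]
Therefore $M(\alpha)\ge\frac12N(\alpha-1)(1-0.94^d)$. The function in
(\ref{ratio}) equals $\log2$ at $b_d$. On $[\alpha,b_d]$ its derivative is at
most $-d/(b_d+1)^2\le-1/(3d)$. Hence
\[
\log\frac{M(\alpha)}{N(\alpha)}\ge\frac{\theta^d}{3d}+\log(1-0.94^d)>0 .
\]
So there is $d_0$ such that monotonicity fails on $[b_d-2,\ b_d-\theta^d]$ for
every $d\ge d_0$.

\vspace{1ex}
{\it The remaining orders.} A counterexample passes to all higher dimensions on
multiplication by a cube. Since $b_{d+1}-b_d\to1/\log2<2$, the intervals just
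found overlap for consecutive $d\ge d_0$, after $d_0$ is enlarged if necessary.
Thus monotonicity fails in dimension $d\ge d_0$ on $[b_{d_0}-2,\ b_d-\theta^d]$.

Only the fixed interval $[3,b_{d_0}]$ is left. For it, take $K=[0,1]^d$ and
$x=(0,1/2,\ldots,1/2)$. Then $g(u)=\prod(1-|u_i|)^+$, and
\[
\frac{EZ^{\alpha-1}}{\int g^\alpha}
=\frac{\alpha+1}{2\alpha}\big\{(1+1/\alpha)(1-2^{-\alpha})\big\}^{d-1}.
\]
The expression in braces exceeds $1$ because $2^\alpha>\alpha+1$. The ratio
therefore tends to infinity uniformly on $[3,b_{d_0}]$, and Lemma \ref{nec}
completes the proof.
\done

\section{Discussion}

When intervals are replaced by convex bodies, the partial monotonicity of the
Shannon entropy of $U$ extends by exactly one dimension. It holds locally for
every positive continuous density in the plane, and for no bounded density in
higher dimensions. Log-concavity ceases to be sufficient already in the plane.

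Some questions are not settled here. We have not characterized the planar
densities with the property, or found the best $\rho$ in Theorem \ref{plane}.
Theorem \ref{orders} leaves two short intervals of orders undecided for large
$d$, and wider ones for moderate $d\ge3$. The simplex with the centroid of a
facet is nearly extremal at both ends, and it may give the exact critical orders
in every dimension. Our counterexamples also do not exclude positive results for
narrower classes of conditioning sets.

\vspace{2ex}

\noindent
{\bf \large References}
\begin{enumerate}

\item
Chen, J. (2013). A partial order on uncertainty and information.
{\it Journal of Theoretical Probability} {\bf 26}, 349-359. arXiv:1108.1505.

\item
Fradelizi, M., Gavalakis, L., and Rapaport, M. (2026).
Entropic analogues of Gr\"unbaum's inequality. arXiv:2607.23269.

\item
Melbourne, J. and Tkocz, T. (2021).
Reversal of R\'enyi entropy inequalities under log-concavity.
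{\it IEEE Transactions on Information Theory} {\bf 67}, 45-51.

\item
Pandis, C. (2026). Generalized entropic Rogers--Shephard inequalities.
arXiv:2612.43022.

\item
Rademacher, L. (2012). On the monotonicity of the expected volume of a random
simplex. {\it Mathematika} {\bf 58}, 77-91.

\item
Reichenwallner, B. (2017). Moments of volumes of lower-dimensional random
simplices are not monotone. arXiv:1702.05943.

\item
Rogers, C.A. and Shephard, G.C. (1957). The difference body of a convex body.
{\it Archiv der Mathematik} {\bf 8}, 220-233.

\item
Shangari, D. and Chen, J. (2012). Partial monotonicity of entropy measures.
{\it Statistics \& Probability Letters} {\bf 82}, 1935-1940.

\end{enumerate}

\end{document}
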